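# A Short Convergence Proof for the Nonsmooth αECP Method with Valid Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two convergence theorems of Eronen, Mäkelä and Westerlund for the nonsmooth αECP method on compact mixed-integer problems with $f^\circ$-pseudoconvex constraints. As in the original analysis, the cutting planes are assumed to be valid and their coefficients to satisfy a local boundedness condition. That condition was originally imposed inside a proof, and we show that it cannot be omitted. For a linear objective, the final point or every accumulation point is a global minimum. For an $f^\circ$-pseudoconvex objective, the best points found approach $\varepsilon_g$-feasible global minima, provided that the method stops or its step lengths tend to zero. This includes the original case of a single accumulation point. The only lemma needed is an elementary projection inequality going back to Plastria.

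**Keywords:** Nonsmooth MINLP; Extended cutting plane algorithm; αECP; Pseudoconvex function; Convergence proof

## 1 Introduction

The Extended Cutting Plane (ECP) method [12] applies Kelley's algorithm [6] to convex Mixed-Integer NonLinear Programming (MINLP). If a constraint is only pseudoconvex, its linearization may remove feasible points. The αECP method [13, 14] prevents this by multiplying the gradient by a sufficiently large coefficient $\alpha$.

Eronen, Mäkelä and Westerlund [3] (see also [4]) extended αECP to nonsmooth $f^\circ$-pseudoconvex functions. Their main results are Theorem 3.7 of [3], for a linear objective, and Theorem 4.4 of [3], for an $f^\circ$-pseudoconvex objective. The analysis consists of thirteen statements. Upper semicontinuity of the Clarke derivative first gives a uniform separation margin, which in turn gives local bounds for the required coefficients. The iterates are then shown to be distinct and are compared in small balls. For a nonlinear objective, three kinds of run are treated separately.

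Supporting hyperplane methods for similar problems are studied in [2, 11]. Serrano, Schwarz and Gleixner [10] shortened the analysis of one such method by reducing it to Kelley's algorithm. Their reduction requires an interior point and concerns different cuts. We know of no earlier simplification of the two theorems above. Our comparison is with the text of [3], since we have not seen the full texts of [2, 4, 11].

In this article both theorems are proved without the semicontinuity argument, the uniform margin, the distinctness of the iterates or the division into cases. Two ingredients are classical.

- Lemma 2.2 is a form of Plastria's observation that Lipschitz quasiconvex functions have bounded lower subgradients [9], which he also applied to cutting planes. Similar estimates appear in [7] and [8, Section 3.2].
- The limit argument in Theorem 3.2 is Kelley's [6]; see also [5, Chapter II].

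Both are proved in full below. Our contribution is to show that the lemma replaces the compactness estimates of [3]. It gives a formula for a valid coefficient. Combined with the running minimum of the subgradient norms, it also reduces the nonlinear objective to a comparison with one feasible point.

One hypothesis needs comment. The statement of [3, Theorem 3.7] asks only for valid cuts, but the proof of [3, Theorem 3.6], on which it rests, also assumes a local upper bound on the chosen coefficients. Without some such assumption the statement is false (Example 5.1). Our condition (B) follows from that assumption. It is also necessary for the conclusion, so it excludes no run for which the theorem is true.

Section 2 contains the projection inequality. Sections 3 and 4 treat the linear and the $f^\circ$-pseudoconvex objective. Section 5 gives two examples concerning the coefficients, and Section 6 concludes.

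## 2 Preliminaries

For a locally Lipschitz function $h:\mathbb{R}^d\to\mathbb{R}$, the Clarke derivative and subdifferential [1] are
$$
h^\circ(z;v)=\limsup_{y\to z,\ t\to0^+}\frac{h(y+tv)-h(y)}{t},\qquad
\partial h(z)=\{\xi\mid \xi^Tv\le h^\circ(z;v)\text{ for all }v\}.
$$

**Definition 2.1.** A locally Lipschitz function $h$ is *$f^\circ$-pseudoconvex* if $h^\circ(z;w-z)<0$ whenever $h(w)<h(z)$.

For such a function the definitions give
$$
h(w)<h(z),\quad \xi\in\partial h(z)\qquad\Longrightarrow\qquad \xi^T(w-z)<0. \tag{1}
$$

We study the problem
$$
\min f(z)\quad\text{s.t.}\quad z\in N\cap L, \tag{GP}
$$
where
$$
N=\{z\mid \hat g(z)\le0\},\qquad \hat g=\max_{j=1,\dots,J}g_j .
$$
The functions $f,g_1,\dots,g_J$ are $f^\circ$-pseudoconvex on $\mathbb{R}^d$, and $L\subset\mathbb{R}^d$ is compact. In [3], $L$ is the product of a polytope and a finite set of integer vectors, but only compactness matters here. A point $z\in L$ is *$\varepsilon_g$-feasible* if $\hat g(z)\le\varepsilon_g$.

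Fix an open ball containing all points within distance $\operatorname{diam}L$ of $L$, and let $K>0$ be a common Lipschitz constant of $f,g_1,\dots,g_J$ on it. At points of $L$ these functions have nonempty subdifferentials, and every subgradient has norm at most $K$ [1, Proposition 2.1.2].

**Lemma 2.2.** *Let $h$ be one of $f,g_1,\dots,g_J$. If $w,z\in L$, $h(w)<h(z)$ and $\xi\in\partial h(z)$, then $\xi\ne0$ and*
$$
h(z)-h(w)\le K\,\frac{\xi^T(z-w)}{\|\xi\|}. \tag{2}
$$

*Proof.* By (1), $\xi\neq0$ and $t=\xi^T(z-w)/\|\xi\|$ is positive. Also $t\le\operatorname{diam}L$. The point $p=w+t\xi/\|\xi\|$ satisfies $\xi^T(p-z)=0$, so (1) forces $h(z)\le h(p)$. Since $h(p)\le h(w)+Kt$, we obtain (2). □

The functions may also be given only on an open convex set containing $L$. In that case choose $r>0$ such that the closed $r$-neighbourhood of $L$ lies in this set. Take for $K$ a Lipschitz constant on that neighbourhood with $Kr\ge\max_Lh-\min_Lh$ for each $h$. The proof is unchanged for $t\le r$, and (2) is immediate for $t>r$.

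## 3 Linear objective function

In this section $f(z)=c^Tz$. We denote the optimal value of (GP) by $f^*$, with $f^*=+\infty$ if $N\cap L=\emptyset$.

### 3.1 The algorithm

We state the method in the form analysed in [3, Section 3.2], where each cut receives its final coefficient when it is created.

**Algorithm 3.1.**

0. Choose $\varepsilon_g\ge0$. Set $\Omega^0=L$ and $i=0$.
1. If $\Omega^i=\emptyset$, report infeasibility and stop. Otherwise let $z^i$ minimize $c^Tz$ over $\Omega^i$.
2. If $\hat g(z^i)\le\varepsilon_g$, return $z^i$.
3. Choose $j$ with $g_j(z^i)=\hat g(z^i)$, a subgradient $\xi^i\in\partial g_j(z^i)$ and a coefficient $\alpha^i>0$. Let $\Omega^{i+1}$ consist of the points $z\in\Omega^i$ with
$$
\hat g(z^i)+\alpha^i(\xi^i)^T(z-z^i)\le0. \tag{3}
$$
Increase $i$ by one and go to step 1.

The cut (3) is *valid* if it holds on all of $N\cap L$. We also use the following condition.

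> **(B)** Any infeasible accumulation point of $(z^i)$ is the limit of a subsequence along which $\alpha^i\|\xi^i\|$ is bounded.

The proof of [3, Theorem 3.6] considers an infeasible accumulation point and a constraint that is linearized at iterates arbitrarily close to it. It assumes that the coefficients of these cuts are at most some $\tilde\alpha$. Since $\|\xi^i\|\le K$, this implies (B). Condition (B) also holds vacuously whenever the run is finite or all accumulation points are feasible, so it is necessary for convergence.

Validity and (B) can always be achieved together.

**Theorem 3.1.** *If $N\cap L\ne\emptyset$, then $\xi^i\ne0$ for every cut, and the choice $\alpha^i=K/\|\xi^i\|$ gives valid cuts satisfying* (B).

*Proof.* For $w\in N\cap L$ we have $g_j(w)\le0<g_j(z^i)$. Lemma 2.2 gives $\xi^i\neq0$ and
$$
\hat g(z^i)\le g_j(z^i)-g_j(w)\le\alpha^i(\xi^i)^T(z^i-w),
$$
which is (3) at $w$. Condition (B) holds because $\alpha^i\|\xi^i\|=K$. □

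Any smaller valid coefficients satisfy (B) as well. If $N\cap L=\emptyset$, every cut is valid and one may take $\alpha^i=1$.

### 3.2 The convergence proof

The next result contains Theorems 3.7 and 3.8 of [3], with their boundedness assumption made explicit. The coefficients need not be those of Theorem 3.1.

**Theorem 3.2.** *Suppose that the cuts of Algorithm 3.1 are valid and that* (B) *holds.*

(i) *If $\varepsilon_g=0$ and $N\cap L\neq\emptyset$, then either the algorithm returns a global minimum, or $(z^i)$ has accumulation points and all of them are global minima.*

(ii) *If $\varepsilon_g>0$, the algorithm stops after finitely many iterations. It either correctly reports infeasibility or returns an $\varepsilon_g$-feasible point with objective value at most $f^*$.*

*Proof.* Validity gives $N\cap L\subset\Omega^i$, and hence $c^Tz^i\le f^*$ for every iterate. This proves the claims about a run that stops.

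An infinite run has an accumulation point because $L$ is compact. Let $\hat z$ be any such point. The sets $\Omega^i$ are closed and nested, so $\hat z$ satisfies every cut (3). Therefore
$$
\hat g(z^i)\le\alpha^i\|\xi^i\|\,\|z^i-\hat z\|\qquad\text{for all }i .
$$
If $\hat z$ were infeasible, passing to the limit along the subsequence in (B) would give $\hat g(\hat z)\le0$, a contradiction. Thus $\hat z$ is feasible, and it is optimal because $c^T\hat z\le f^*$.

Finally, $\hat g(z^i)>\varepsilon_g$ for all $i$, so $\varepsilon_g\le\hat g(\hat z)\le0$. Hence an infinite run is possible only when $\varepsilon_g=0$. □

## 4 $f^\circ$-pseudoconvex objective function

Now let $f$ be $f^\circ$-pseudoconvex. Assume that $N\cap L\ne\emptyset$ and $\varepsilon_g>0$, and let $f^*$ again be the optimal value of (GP). Following [3], an *$\varepsilon_g$-feasible global minimum* is an $\varepsilon_g$-feasible point $z$ with $f(z)\le f^*$.

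The method below is Algorithm 4.1 of [3] with $\varepsilon_f=0$, written with a single iteration counter.

**Algorithm 4.1.**

0. Find an $\varepsilon_g$-feasible point $z^0$ by Algorithm 3.1 with $c=0$. Set $i=0$.
1. Choose $\zeta^i\in\partial f(z^i)$. Put $u_i=\min_{k\le i}f(z^k)$, and let $b_i$ be the first index attaining this minimum. We call $z^{b_i}$ the *incumbent*.
2. Apply Algorithm 3.1, with tolerance $\varepsilon_g$, to
$$
\begin{aligned}
\min\quad&\mu\\
\text{s.t.}\quad&u_i+(\zeta^k)^T(z-z^k)\le\mu\le u_i,\qquad k=b_i,\dots,i,\\
&f(z)\le u_i,\qquad z\in N\cap L.
\end{aligned}\tag{$P_i$}
$$
Denote the point returned, if there is one, by $(z^{i+1},\mu^{i+1})$.
3. If infeasibility was reported or $\mu^{i+1}=u_i$, return the incumbent $z^{b_i}$. Otherwise increase $i$ by one and go to step 1.

Here $u_i$ is the upper bound called $f_r$ in [3], and the range of $k$ expresses that old cuts are discarded when this bound improves. The test $\mu^{i+1}=u_i$ is the one analysed in Theorems 4.1 and 4.4 of [3], although the algorithm listing there prints the latest function value in place of $f_r$. As in Theorems 4.1–4.3 of [3], optimality is asserted for the upper bounds and hence for the incumbents.

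The linear constraints of $(P_i)$ define a compact subset of $L\times\mathbb{R}$, which serves as the initial set in Algorithm 3.1. The remaining constraint functions, $g_j$ and $f-u_i$, are $f^\circ$-pseudoconvex in $(z,\mu)$. Thus Section 3 applies to each subproblem.

**Theorem 4.1.** *Let $N\cap L\ne\emptyset$ and $\varepsilon_g>0$. Suppose that in every call of Algorithm 3.1 the cuts are valid and* (B) *holds. Assume that Algorithm 4.1 stops or that*
$$
\|z^{i+1}-z^i\|\to0. \tag{4}
$$
*Then the point returned, or in an infinite run every accumulation point of the incumbents, is an $\varepsilon_g$-feasible global minimum.*

*Proof.* By Theorem 3.2(ii), every call is finite and every $z^i$ is $\varepsilon_g$-feasible. The values $f(z^{b_i})=u_i$ are nonincreasing. By continuity it therefore suffices to show that $\hat u=\inf_iu_i\le f^*$.

Suppose that $\hat u>f^*$. Let $w$ be a global minimum of (GP), and put
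$$
\rho=\frac{\hat u-f^*}{K}>0,\qquad m_i=\min_{k\le i}\|\zeta^k\|.
$$
Lemma 2.2 gives $m_i>0$ and $(\zeta^k)^T(w-z^k)\le-\rho m_i$ for all $k\le i$. Hence $(w,\,u_i-\rho m_i)$ is feasible in $(P_i)$. By Theorem 3.2(ii), step 2 returns a point with
$$
u_i+(\zeta^k)^T(z^{i+1}-z^k)\le\mu^{i+1}\le u_i-\rho m_i,\qquad k=b_i,\dots,i. \tag{5}
$$
In particular the algorithm never stops, so (4) holds. Taking $k=i$ in (5) yields
$$
\rho\,m_i\le\|\zeta^i\|\,\|z^{i+1}-z^i\|. \tag{6}
$$
Once the steps are shorter than $\rho$, inequality (6) gives $m_i<\|\zeta^i\|$, and so $m_i=m_{i-1}$. The left side of (6) is therefore eventually a positive constant. The right side tends to zero because $\|\zeta^i\|\le K$. This is a contradiction. □

An infinite sequence in a compact set with at most one accumulation point converges, and so satisfies (4). Theorem 4.1 therefore contains [3, Theorem 4.4]. In that situation either the incumbent is eventually constant and is an $\varepsilon_g$-feasible global minimum, or it changes infinitely often and the whole sequence $(z^i)$ converges to such a minimum.

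**Remark 4.2.** The intermediate result [3, Theorem 4.2] says that no assumption on the iterates is needed if $b_i$ is eventually a constant $b$. We did not use it, but it also follows from (5).

Indeed, if $\hat u>f^*$, then (5) gives $\rho m_i\le K\|z^{i+1}-z^k\|$ whenever $b\le k\le i$. By compactness these distances have infimum zero, so $m_i\to0$. Along a subsequence we then have $\zeta^k\to0$ and $z^k\to\bar z\in L$, with $f(\bar z)\ge\hat u>f(w)$. The graph of $\partial f$ is closed [1, Proposition 2.1.5], so $0\in\partial f(\bar z)$. This contradicts (1).

## 5 Examples

The first example shows that valid cuts alone do not ensure convergence.

**Example 5.1.** Minimize $-z$ over $L=[0,2]$ subject to $g(z)=z\le0$. Take $\varepsilon_g=0$ and $\alpha^i=2^{i+1}+2$. We have $z^0=2$, and the cut (3) at $z^i=1+2^{-i}$ reads $z\le1+2^{-i-1}$. By induction $z^i=1+2^{-i}$ for all $i$. Every cut is valid, but the iterates converge to the infeasible point $1$.

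After Theorem 3.7, the authors of [3] ask whether the coefficients required for validity can tend to infinity along a run. The second example shows that they can, while the products $\alpha^i\|\xi^i\|$ stay bounded.

**Example 5.2.** Minimize $-z$ over $L=[0,1]$ subject to $g(z)\le0$, with $\varepsilon_g=0$. Here $g(z)=0$ for $z\le0$, and
$$
g(z)=\int_0^z\bigl(t+\sin^2(\pi/t)\bigr)\,dt\qquad\text{for }z>0 .
$$
This function is locally Lipschitz and has a continuous positive derivative on $(0,\infty)$. If $g(w)<g(z)$, then $z>0$ and $w<z$, so $g$ is $f^\circ$-pseudoconvex. The only feasible point is $0$.

For a positive integer $n$ we have $g'(1/n)=1/n$ and
$$
g(1/n)\ge\int_n^\infty\frac{\sin^2\pi s}{s^2}\,ds\ge\sum_{k\ge n}\frac1{2(k+1)^2}\ge\frac1{2(n+1)} .
$$
The least valid coefficient at $2^{-i}$ is therefore $M^i=4^ig(2^{-i})$, which tends to infinity. With $\alpha^i=2M^i$, the cut at $2^{-i}$ reads $z\le2^{-i-1}$, so the algorithm does generate $z^i=2^{-i}$. Nevertheless $\alpha^i|g'(z^i)|=2g(z^i)/z^i\le4$ for all $i$.

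## 6 Conclusions

The two convergence theorems of [3] were obtained from Lipschitz continuity, compactness and the sign rule (1). For a linear objective, one substitutes an accumulation point into the cuts. For an $f^\circ$-pseudoconvex objective, one compares each subproblem with the point $(w,u_i-\rho m_i)$. The same approach gives the explicit valid coefficient $K/\|\xi^i\|$ and replaces the assumption of a single accumulation point by the weaker condition (4).

As in [3], the results concern valid cuts whose coefficients satisfy a boundedness condition. They do not cover the practical updating rule for $\alpha$, which may accept cuts that remove feasible points.
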